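\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}

\title{A Short Proof of the Polyhedral Invariance Conditions for\\
Parameter Varying Systems subject to Persistent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Ernesto, Castelan and Lucia on discrete-time linear parameter-varying systems under incremental output feedback. The theorem characterizes, by non-negative matrices, the contractive robust positively invariant polyhedra that have an inner ultimately bounded set. Contractivity is meant in the one-step sense used in the original proof, and the vector that defines the inner set is one of the unknowns, as in the original statement. We join the two sets by a segment of polyhedra and show that the algebraic conditions are equivalent to a single one-step inequality along it. The invariance of both sets and the finite-time convergence follow from this inequality, and the matrices come from a least-squares problem. The same equivalence decides exactly when an inner set fixed in advance satisfies the conditions. Two examples show that necessity can fail if the inner set is fixed in advance, or if one-step contractivity is dropped.
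\end{abstract}

\section{Introduction}

A controller for a constrained and persistently disturbed system is often certified by two nested sets. Trajectories never leave the outer set, which respects the constraints, and they eventually settle in the inner one. For polyhedral sets, such properties can be expressed by relations among non-negative matrices, which can then serve as constraints in a design program.

Relations of this kind go back to Bitsoris \cite{Bit88} and to Hennet's extension of Farkas' lemma \cite{Hen89}. A version with additive disturbances is stated in \cite[Theorem 1]{Tro16}. Contractive sets, and their verification at the vertices of a polytopic model, are treated in \cite{Bla94,BM15}. For output feedback, Bri\~ao et al.\ \cite{BCCE21} considered time-invariant systems with homothetic inner and outer sets. Ernesto, Castelan and Lucia \cite[Theorem 1]{ECL25} extended the characterization to linear parameter-varying (LPV) systems and to sets that need not be homothetic. Their proof, the only one known to us, first rewrites the closed loop in a block calculus of matrix polytopes. It then introduces parameter-dependent multipliers and applies the extended Farkas' lemma to each of the two sets. A third part dilates the inner set until it covers the outer one, and refers to \cite{BCCE21} for the convergence time.

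This paper replaces those steps with one observation. The conditions use the \emph{same} matrices for both sets, so they hold for every convex combination of the two right-hand sides. They therefore describe a whole segment of polyhedra $\Lambda_t$, $0\le t\le 1$, and they are equivalent to one inequality on that segment. At $t=1$ the inequality is the contractivity of the outer set, and at $t=0$ it is that of the inner set. In between, it sends $\Lambda_t$ into $\Lambda_{\lambda t}$, where $\lambda$ is the outer contraction factor, and this gives the convergence. The argument needs no block calculus, parameter-dependent multipliers or dilation, and it quotes no duality theorem. It also settles a point that separate applications of Farkas' lemma leave open, namely when one pair of matrices can serve two given sets.

The tools are not new. Bounding trajectories through a monotone comparison system is a known route to ultimate boundedness, see \cite{BVA12} for continuous time. Propagating right-hand sides with fixed multipliers is common in tube-based predictive control \cite{FKC15}, and the least-squares approach to Farkas' lemma can be found in \cite{Dax97}. Our contribution is the equivalence along the segment, the proof that it yields, and the examples that delimit the theorem.

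Section 2 states the only auxiliary lemma, and Section 3 describes the closed loop and the properties to be characterized. Section 4 contains the equivalence and the theorem, Section 5 the examples, and Section 6 some closing comments. All proofs are in Appendix A.

\medskip
\noindent NOTATION: Inequalities between vectors or matrices hold entrywise, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The symbol $\one$ is a column of ones of suitable size. A subscript $+$ indicates the next time instant.

\section{Preliminaries}

The following statement is a form of Farkas' lemma with two right-hand sides. It could be deduced from linear programming duality, but we prove it directly.

\begin{lemma}\label{lem:mult}
Let $G\in\Re^{m\times n}$, $c\in\Re^{1\times n}$ and $b_0,b_1\in\Re$, and let $r_0,r_1\in\Re^m$ be positive vectors. Suppose that, for all $t\in[0,1]$ and $z\in\Re^n$,
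\begin{equation}\label{eq:hyp}
Gz\le t r_1+(1-t)r_0 \quad\Longrightarrow\quad cz\le t b_1+(1-t)b_0 .
\end{equation}
Then some row vector $q\ge0$ satisfies $qG=c$, $qr_0\le b_0$ and $qr_1\le b_1$.
\end{lemma}
\noindent\textbf{Proof:} Given in Appendix A. $\Box$

\section{Problem presentation}

The plant and the incremental control law of \cite{ECL25} are
\begin{align*}
x_+&=A(\alpha)x+B(\alpha)u+B_p(\alpha)p, \qquad y=Cx+D_\eta\eta,\\
u_+&=u+K(\alpha)y+\bar K(\alpha)u+\hat K(\alpha_+)y_+ .
\end{align*}
The parameters $\alpha$ and $\alpha_+$ range over the unit simplex $\mathcal S\subset\Re^{n_v}$. Each parameter-dependent matrix is the corresponding convex combination of $n_v$ vertex matrices, for instance $A(\alpha)=\sum_i\alpha_iA_i$. The disturbances obey $Pp\le\one$ and $N\eta\le\one$. Set
\[
\xi=\begin{bmatrix}x'&u'\end{bmatrix}',\qquad
d=\begin{bmatrix}p'&\eta'&\eta_+'\end{bmatrix}',\qquad
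\Delta=\{d:\DD d\le\one\},\qquad \DD=\mathrm{diag}(P,N,N).
\]
Substitute $y_+=Cx_++D_\eta\eta_+$ into the control law. The successor $\xi_+$ is then affine in $\alpha$ for fixed $\alpha_+$, and affine in $\alpha_+$ for fixed $\alpha$. Hence it is the convex combination
\begin{equation}\label{eq:cl}
\xi_+=\sum_{i,j=1}^{n_v}\alpha_i\,\alpha_{+,j}\,\bigl(\mathcal A_{ij}\xi+\mathcal B_{ij}d\bigr)
\end{equation}
of its values at the pairs of vertices, where
\[
\mathcal A_{ij}=\begin{bmatrix}A_i&B_i\\ K_iC+\hat K_jCA_i& I+\bar K_i+\hat K_jCB_i\end{bmatrix},\qquad
\mathcal B_{ij}=\begin{bmatrix}B_{pi}&0&0\\ \hat K_jCB_{pi}&K_iD_\eta&\hat K_jD_\eta\end{bmatrix}.
\]
Given a matrix $\LL$ and a vector $0\le\brho\le\one$, the outer and inner sets are
\[
\Lambda=\{\xi:\LL\xi\le\one\},\qquad \Lambda^0=\{\xi:\LL\xi\le\brho\}.
\]
In \cite{ECL25}, $\LL$ has full column rank. We do not need this assumption, nor the boundedness of any set. Below, a statement about $\xi_+$ or about trajectories is meant for all disturbances in $\Delta$ and all parameters in $\mathcal S$.

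\begin{definition}\label{def:rpi}
The polyhedron $\Lambda$ is a \emph{contractive robust positively invariant (RPI) set} of \eqref{eq:cl}, with factor $\lambda\in[0,1)$, if $\LL\xi_+\le\lambda\one$ for every $\xi\in\Lambda$. The set $\Lambda^0$ is an associated \emph{ultimately bounded (UB-)set} if each trajectory starting in $\Lambda$ belongs to $\Lambda^0$ from some finite time on.
\end{definition}

\begin{remark}
Definition 1 of \cite{ECL25} is worded in terms of trajectories only. The one-step inequality above is the meaning given to contractivity in the first part of the proof in \cite[Appendix A]{ECL25}. It is used as a hypothesis only for necessity, which is false without it (Section \ref{ex:two}).
\end{remark}

\section{Main results}

The conditions to be studied ask for non-negative matrices $H_{ij}$ and $V_{ij}$ such that, for all $i,j=1,\dots,n_v$,
\begin{subequations}\label{eq:cond}
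\begin{align}
H_{ij}\LL&=\LL\mathcal A_{ij},\\
V_{ij}\DD&=\LL\mathcal B_{ij},\\
H_{ij}\one+V_{ij}\one&\le\lambda\one,\\
H_{ij}\brho+V_{ij}\one&\le\epsilon\brho .
\end{align}
\end{subequations}
These are the relations (27a)--(27d) of \cite{ECL25} read block by block, with $\mathcal H=[H_{ij}]$, $\mathcal V=[V_{ij}]$ and $\epsilon_1=\epsilon$.

\subsection{A segment of polyhedra}

We connect $\Lambda_0=\Lambda^0$ to $\Lambda_1=\Lambda$ through the sets
\[
\Lambda_t=\{\xi:\LL\xi\le t\one+(1-t)\brho\},\qquad t\in[0,1].
\]

\begin{proposition}\label{prop:seg}
Fix a positive vector $\brho\le\one$ and scalars $\lambda$ and $\epsilon$. The relations \eqref{eq:cond} have a non-negative solution $(H_{ij},V_{ij})$ if and only if
\begin{equation}\label{eq:seg}
\LL\xi_+\le t\lambda\one+(1-t)\epsilon\brho
\qquad\text{for all } t\in[0,1] \text{ and } \xi\in\Lambda_t .
\end{equation}
\end{proposition}
\noindent\textbf{Proof:} Given in Appendix A. $\Box$

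\subsection{RPI algebraic conditions}

The first paragraph of the next statement is \cite[Theorem 1]{ECL25}, in which $\brho$ is also among the quantities asserted to exist. The two items make each direction more precise.

\begin{theorem}\label{thm:main}
The polyhedron $\Lambda$ is a contractive RPI set of \eqref{eq:cl} in the sense of Definition \ref{def:rpi}, with a UB-set of the form $\Lambda^0$, if and only if \eqref{eq:cond} holds for some non-negative matrices $H_{ij}$, $V_{ij}$, some positive vector $\brho\le\one$, some $\lambda\in[0,1)$ and some $\epsilon\in(0,1)$, which may be taken arbitrarily close to one.
\begin{enumerate}
\item[i)] For every such solution, $\Lambda$ is contractive with factor $\lambda$, and the set $\Lambda^0$ defined by that $\brho$ is invariant and is a UB-set. Every trajectory starting in $\Lambda$ satisfies $\xi_k\in\Lambda^0$ whenever $k\ge1$ and
\begin{equation}\label{eq:time}
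\lambda^k\le(1-\epsilon)\min_\ell\rho_\ell .
\end{equation}
\item[ii)] If $\Lambda$ is contractive with factor $\lambda$, then a solution exists for every $\brho$ with $\lambda\one<\brho\le\one$ and every $\epsilon\in(0,1)$ with $\epsilon\ge\lambda/\min_\ell\rho_\ell$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} Given in Appendix A. $\Box$

\begin{remark}[Inner set fixed in advance]
For a prescribed positive $\brho$, sufficiency is item i), and the exact test for solvability is \eqref{eq:seg}. Suppose that $\Lambda$ is contractive with factor $\lambda$ and that $\LL\xi_+\le\epsilon\brho$ on $\Lambda^0$, so that \eqref{eq:seg} holds at both endpoints. If every point of $\Lambda_t$ can be written as $t\xi^1+(1-t)\xi^0$ with $\xi^1\in\Lambda$ and $\xi^0\in\Lambda^0$, then \eqref{eq:seg} holds for all $t$, because $\xi_+$ is affine in $\xi$. This covers homothetic sets, where $\brho$ is a multiple of $\one$. In general the endpoints are not enough (Section \ref{ex:one}).
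\end{remark}

\section{Numerical examples}

The two examples show that neither convention in the necessity part of Theorem \ref{thm:main} can be removed. They play no role in its proof. Take $n_v=1$ and
\[
A=0_{2\times2},\quad B=\begin{bmatrix}b\\0\end{bmatrix},\quad B_p=\begin{bmatrix}0.4\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D_\eta=1,\quad K=\hat K=0,\quad \bar K=-1,
\]
with $|p|\le1$ and $|\eta|\le1$. For $\xi=(x_1,x_2,u)$, the closed loop is $\xi_+=(bu+0.4p,\,0,\,0)$. Let
\begin{align*}
\Lambda&=\{\xi:\ |x_1|+|u|\le1,\ \ |x_2|+|u|/2\le1\},\\
\Lambda^0&=\{\xi:\ |x_1|+|u|\le0.5,\ \ |x_2|+|u|/2\le0.05\}.
\end{align*}
Thus $\LL$ has eight rows. None is redundant in either set, so $\Lambda^0$ determines $\brho$. Since $u=0$ after one step, every trajectory lies in $\Lambda^0$ for $k\ge2$.

\subsection{Example 1: a prescribed inner set}\label{ex:one}

Let $b=0.5$. On $\Lambda$ we have $|bu+0.4p|\le0.9$. On $\Lambda^0$ we have $|u|\le0.1$, so $|bu+0.4p|\le0.45=0.9\times0.5$. Both sets therefore contract with factor $0.9$, and $\Lambda^0$ is a UB-set. However,
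\[
\Lambda_{1/2}=\{\xi:\ |x_1|+|u|\le0.75,\ \ |x_2|+|u|/2\le0.525\}
\]
contains $(0,0,0.75)$, whose successor for $p=1$ is $(0.775,0,0)\notin\Lambda_{1/2}$. By Proposition \ref{prop:seg}, the relations \eqref{eq:cond} have no solution with this $\brho$ and $\lambda,\epsilon\le1$. Hence the ``only if'' part of \cite[Theorem 1]{ECL25} cannot be read as holding for each prescribed inner set.

\subsection{Example 2: convergence without contraction}\label{ex:two}

Let $b=0.6$. Then $|bu+0.4p|$ is at most $1$ on $\Lambda$ and at most $0.46$ on $\Lambda^0$. Both sets are invariant and $\Lambda^0$ is reached in two steps, so all the requirements on trajectories are met. Yet $(0,0,1)\in\Lambda$ moves to the boundary point $(1,0,0)$ when $p=1$. Thus \eqref{eq:seg} fails at $t=1$ for every $\lambda<1$, and no choice of $\brho$ makes \eqref{eq:cond} solvable with $\lambda<1$.

\section{Conclusion}

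The algebraic conditions of \cite{ECL25} are equivalent to one inequality along the segment of polyhedra that joins the inner set to the outer set. This gives both directions of their theorem in a few lines, together with a bound on the convergence time. Every feasible point of the conditions has the guarantees claimed for it. For an inner set fixed in advance, however, the conditions can ask for more than the contractivity of the two sets.

\section*{Appendix A}

\noindent\textbf{Proof of Lemma \ref{lem:mult}:}
On the row vectors $q\ge0$, consider the continuously differentiable function
\[
f(q)=\|c-qG\|^2+\max\{qr_0-b_0,0\}^2+\max\{qr_1-b_1,0\}^2 .
\]
We must show that $f$ has a zero. Since $r_0$ is positive, $f(q)\to\infty$ as $\|q\|\to\infty$, so $f$ has a minimizer $q$. At this point, put
\[
z=(c-qG)',\qquad s_\nu=\max\{qr_\nu-b_\nu,0\}\quad(\nu=0,1),\qquad g=s_0r_0+s_1r_1-Gz .
\]
The gradient of $f$ at $q$ is $2g$. By minimality, each entry of $g$ is non-negative, and it vanishes if the corresponding entry of $q$ is positive. That is, $g\ge0$ and $qg=0$.

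For any $\delta>0$, the inequality $g\ge0$ gives $Gz\le(s_0+\delta)r_0+s_1r_1$. Apply \eqref{eq:hyp} to $z/(s_0+\delta+s_1)$ to obtain $cz\le(s_0+\delta)b_0+s_1b_1$, and let $\delta\to0$. Together with $qg=0$, this yields
\[
f(q)=(c-qG)z+s_0(qr_0-b_0)+s_1(qr_1-b_1)=cz-s_0b_0-s_1b_1+qg\le0 . \qquad\Box
\]

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:seg}:}
Assume \eqref{eq:cond}, and let $\xi\in\Lambda_t$ and $d\in\Delta$. Since $H_{ij}$ and $V_{ij}$ are non-negative,
\begin{align*}
\LL(\mathcal A_{ij}\xi+\mathcal B_{ij}d)=H_{ij}\LL\xi+V_{ij}\DD d
&\le t\,(H_{ij}\one+V_{ij}\one)+(1-t)(H_{ij}\brho+V_{ij}\one)\\
&\le t\lambda\one+(1-t)\epsilon\brho .
\end{align*}
Averaging with the weights in \eqref{eq:cl} gives \eqref{eq:seg}.

Conversely, assume \eqref{eq:seg}, and fix $i$, $j$ and a row $\LL_\ell$ of $\LL$. When $\alpha$ and $\alpha_+$ are the $i$th and $j$th vertices of $\mathcal S$, row $\ell$ of \eqref{eq:seg} is \eqref{eq:hyp} with $b_1=\lambda$, $b_0=\epsilon\rho_\ell$ and
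\[
z=\begin{bmatrix}\xi\\ d\end{bmatrix},\quad
G=\begin{bmatrix}\LL&0\\0&\DD\end{bmatrix},\quad
c=\LL_\ell\begin{bmatrix}\mathcal A_{ij}&\mathcal B_{ij}\end{bmatrix},\quad
r_1=\begin{bmatrix}\one\\ \one\end{bmatrix},\quad
r_0=\begin{bmatrix}\brho\\ \one\end{bmatrix}.
\]
Take the vector $q$ of Lemma \ref{lem:mult} as row $\ell$ of $\begin{bmatrix}H_{ij}&V_{ij}\end{bmatrix}$. The conclusions of the lemma are then row $\ell$ of \eqref{eq:cond}. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}

\noindent\textbf{Sufficiency and item i):} By Proposition \ref{prop:seg}, the inequality \eqref{eq:seg} holds. At $t=1$ it says that $\Lambda$ is contractive with factor $\lambda$, and at $t=0$ it shows that $\Lambda^0$ is invariant. Since $(1-t)\epsilon\le1-\lambda t$, it sends $\Lambda_t$ into $\Lambda_{\lambda t}$. Hence $\xi_0\in\Lambda$ implies $\xi_{k-1}\in\Lambda_{\lambda^{k-1}}$ for all $k\ge1$, and one more application gives
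\[
\LL\xi_k\le\lambda^k\one+\epsilon\brho .
\]
The right-hand side is at most $\brho$ under \eqref{eq:time}, which holds for all large $k$.

\smallskip
\noindent\textbf{Necessity and item ii):} Let $\Lambda$ be contractive with factor $\lambda$. Take any $\brho$ with $\lambda\one<\brho\le\one$ and any $\epsilon\in(0,1)$ with $\epsilon\brho\ge\lambda\one$. Every $\epsilon<1$ close enough to one qualifies. Since $\Lambda_t\subseteq\Lambda$, each $\xi\in\Lambda_t$ satisfies
\[
\LL\xi_+\le\lambda\one\le t\lambda\one+(1-t)\epsilon\brho .
\]
This is \eqref{eq:seg}, so Proposition \ref{prop:seg} provides the matrices. $\Box$

\end{document}
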